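# How Close Can Neural Network Collisions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-layer network with binary inputs and an oscillating activation has been proposed as a hash function. It was conjectured that collisions at a given Hamming distance exist exactly up to the first-moment bound, so that a compressing network would have collisions at every distance. We study this question rigorously for Gaussian disorder. For the square wave, as its period tends to zero, we find the existence threshold and the quenched entropy of collisions at every relative distance $t\in(0,1/2]$. For fixed $t$ and a small enough period, the conjecture is true if $t>t_*\approx0.0555$ and false if $t<t_*$. It fails because the collisions condense on a few difference vectors. For every fixed odd or even activation with separated sign changes, the first-moment bound exceeds the true threshold by an amount that tends to $(\pi-2)(\log 2)/4$ as $t\to0$. Finally, take $N$ inputs and a period $o(N^{-1/2})$. Above $\log 2\approx0.693$ output bits per input bit, the square wave has no collision below a linear distance, which we compute. Below $\log2$, every periodic activation has a collision at distance one.

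---

A function that shortens its input must have collisions, but counting does not say where they lie. In a uniformly random compressing function, some colliding inputs differ in a single bit. In the parity-check map of a good linear code, all colliding inputs are far apart. A perceptron applies a linear map and then keeps one bit of each coordinate, so it could resemble either.

Benedetti et al. [1] proposed such a network as a collision resistant hash function. Given a matrix $A\in\mathbb R^{P\times N}$, it maps $x\in\{\pm1\}^N$ to
$$f_A(x)=\varphi\big(Ax/\sqrt N\big)\in\{\pm1\}^P .$$
Their main example is the square wave $\varphi_\delta(h)=\operatorname{sgn}\sin(\pi h/\delta)$. They argue from the overlap gap property that distant collisions are hard to find, and they remove close ones with an error-correcting code. They also conjecture that the first-moment (annealed) bound gives the exact density $\alpha=P/N$ up to which collisions at a given distance exist. A replica-symmetric computation and exhaustive search support this. The conjecture implies that a compressing network has close collisions however fast its activation oscillates.

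Here we ask how close collisions really are, and whether the network can serve as its own code. The answer depends on a quantity that the first moment ignores: the number of different vectors $x-y$ that the collisions use.

The closest earlier work is as follows. Inversion and teacher–student problems for the square wave are studied in [2], and online algorithms for collisions in [3]. For the symmetric binary perceptron the first-moment capacity is correct [4–6]. For cliques of its solutions, Malatesta and Perrupato [7] predict by the replica method that the overlap gap threshold is an annealed threshold minimized over a real clique size. Our threshold formula has the same shape. Its mechanism is that of Derrida's generalized random energy model [8], and a similar obstruction from low-entropy projections governs thresholds for random linear codes [9]. Periodic one-bit quantization of random projections goes back to Boufounos [10]. We know of no earlier proof or disproof of the conjecture of [1].

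## I. Summary of Our Contributions

Throughout, $A$ has independent standard Gaussian entries, logarithms are natural, and $N\to\infty$ at fixed $\alpha$. We write w.h.p. for "with probability tending to one".

In Section II we improve the first-moment bound, for any activation, by averaging in two stages.

In Section III we show that the new bound is exact for the square wave in the strong hashing limit $\delta\to0$ (Theorem 2). For small fixed $\delta$, the conjecture of [1] holds on one side of an explicit distance and fails on the other (Theorem 3). At small distances it also fails for every fixed period, and for the ordinary sign activation, by a universal additive constant (Theorem 4).

In Section IV we compute the least distance between colliding inputs when $\delta\sqrt N\to0$. It changes from one to order $N$ at $\alpha=\log2$, inside the compressing regime (Theorem 5). No periodic activation achieves this at a smaller density (Theorem 6).

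These results concern the existence of collisions. We prove nothing about the cost of finding them. The proofs of Theorems 2–6 are in the Supplemental Material.

## II. Existence of Collisions

Let $\Omega$ be the set of ordered pairs $(x,y)$ at Hamming distance $tN$, where $0<t\le1/2$. The internal overlap of [1] is $q_1=1-2t$. We treat $tN$ and $\alpha N$ as integers, since rounding affects no estimate. Let $Z$ count the pairs in $\Omega$ with $f_A(x)=f_A(y)$, and put
$$\alpha_-(t)=\sup\{\alpha:Z>0\text{ w.h.p.}\},\qquad \alpha_+(t)=\inf\{\alpha:Z=0\text{ w.h.p.}\}.$$

Write $u=(x+y)/2$ and $z=(x-y)/2$. These vectors have entries in $\{0,\pm1\}$ and complementary supports. We call $z$ the *difference*. With $H$ the binary entropy, the exponential rates of the numbers of pairs and of differences are
$$s=\log2+H(t),\qquad s_z=H(t)+t\log2 .$$

The *field* of a vector $v$ in row $\mu$ is $a_\mu\cdot v/\sqrt N$. The fields $h$ of $u$ and $g$ of $z$ are independent centered Gaussians of variances $1-t$ and $t$. Given $g$, a row assigns the same label to $x$ and $y$ with probability
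$$K(g)=\Pr_h[\varphi(h+g)=\varphi(h-g)].$$
The annealed threshold is $\alpha^{\rm a}(t)=s/(-\log\mathbb EK)$. The conjecture of [1] is that $\alpha_-=\alpha_+=\alpha^{\rm a}$.

The average $\mathbb EK$ favors differences whose fields make $K$ large. When $t$ is small there are too few differences for such a one to exist. A fractional moment, as used for directed polymers [11], accounts for this. Let $Z_z$ count the collisions with difference $z$.

**Proposition 1.** *For every activation and every $0<\theta\le1$,*
$$\mathbb EZ^\theta\le\mathbb E\sum_zZ_z^\theta\le e^{N[s_z+\theta(1-t)\log2]}\,(\mathbb EK^\theta)^P .\tag{1}$$

*Proof.* The first inequality is subadditivity of $Z\mapsto Z^\theta$. Given the columns of $A$ in the support of $z$, the mean of $Z_z$ is $2^{(1-t)N}\prod_\mu K(g_\mu)$. Apply Jensen's inequality conditionally, and sum over the at most $e^{Ns_z}$ differences. ∎

Since $\Pr[Z>0]\le\mathbb EZ^\theta$, each $\theta$ gives an upper bound on $\alpha_+$. The choice $\theta=1$ is the annealed one.

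## III. Condensation of Differences

### A. Strong Hashing Limit

For the square wave, $K$ becomes uniform on $[0,1]$ as $\delta\to0$, so $\mathbb EK^\theta\to1/(1+\theta)$. Define
$$\alpha_*(t)=\min_{0<\theta\le1}\frac{s_z+\theta(1-t)\log2}{\log(1+\theta)},\tag{2}$$
$$\Phi_*=\min_{0<\theta\le1}\Big[(1-t)\log2+\frac{s_z-\alpha\log(1+\theta)}{\theta}\Big].\tag{3}$$
The sign of $\Phi_*$ is that of $\alpha_*-\alpha$. The minimum in (3) is at $\theta=1$, where it equals the annealed entropy $s-\alpha\log2$, exactly when
$$\alpha\le\alpha_{\rm cond}(t):=\frac{s_z}{\log2-1/2}.$$

**Theorem 2.** *Fix $t\in(0,1/2]$, $\alpha>0$ and $\varepsilon>0$. There is $\delta_0>0$ such that the following holds w.h.p. for the square wave with any $\delta\le\delta_0$, which may depend on $N$.*

1. *If $\alpha>\alpha_*(t)$, then $Z=0$.*
2. *If $\alpha<\alpha_*(t)$, then $|N^{-1}\log Z-\Phi_*|\le\varepsilon$.*
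3. *If $\alpha_{\rm cond}(t)<\alpha<\alpha_*(t)$, then at most $e^{\varepsilon N}$ differences account for all but an exponentially small fraction of the collisions.*

The line $\alpha_{\rm cond}$ crosses the limiting annealed threshold $s/\log2$ at the unique root $t_*\in(0,1/2)$ of
$$\log2+H(t)=2(1-t)(\log2)^2 .$$
Numerically $t_*\approx0.0555$, which is $q_1\approx0.889$. We have $\alpha_*=s/\log2$ for $t\ge t_*$, and $\alpha_*<s/\log2$ for $t<t_*$.

The function $\alpha_*$ is continuous and strictly increasing, with $\alpha_*(1/2)=2$. Its limit at $t=0$ is $\log2$: use $\log(1+\theta)\le\theta$ for one bound and $\theta=\sqrt t$ for the other. The annealed curve $s/\log 2$ ends at $1$ instead.

The denominator in (2) already appears in [1], as $\log(1+m)$ in the overlap gap threshold for $m$ cloned collisions. The dominant clones there satisfy a linear relation among their overlaps, which says that they share one difference. Theorem 2 shows that the same structure, with a number of clones $\theta<1$, controls the existence of a single collision.

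### B. Finite Period

Outside the condensed region no limit in $\delta$ is needed.

**Theorem 3.** *Consider the square wave with $\delta$ independent of $N$. If $t_*<t\le1/2$, then $\alpha_-(t)=\alpha_+(t)=\alpha^{\rm a}(t)$ for all sufficiently small $\delta$. If $0<t<t_*$, then $\alpha_+(t)<\alpha^{\rm a}(t)$ for all sufficiently small $\delta$.*

The exhaustive searches of [1] used $N\le24$. At those sizes the region $t<t_*$ contains at most Hamming distance one.

### C. General Activations

Call $\varphi:\mathbb R\to\{\pm1\}$ *regular* if it is odd or even almost everywhere, changes sign at least once, and is constant between sign changes that are at least some $\Delta>0$ apart. This covers the square wave of any period, its truncation in [1], the sign function and the symmetric perceptron.

**Theorem 4.** *For every fixed regular activation,*
$$\lim_{t\to0}\big[\alpha^{\rm a}(t)-\alpha_-(t)\big]=\lim_{t\to0}\big[\alpha^{\rm a}(t)-\alpha_+(t)\big]=\frac{\pi-2}{4}\log2\approx0.198 .$$

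All three thresholds diverge like $t^{-1/2}$, with a coefficient that depends on $\varphi$. The correction does not depend on $\varphi$. It equals $\frac12\log2$ times the relative variance of the absolute value of a Gaussian.

## IV. The Network as a Code

### A. Minimum Distance

Let $d_{\min}$ be the least Hamming distance between two distinct colliding inputs. For $\log2<\alpha<2$, let $t_\alpha$ solve $\alpha_*(t_\alpha)=\alpha$.

**Theorem 5.** *Consider the square wave, with $\log2<\alpha<2$ and $\delta$ allowed to depend on $N$.*

1. *For each $t<t_\alpha$ there is $C=C(\alpha,t)$ such that w.h.p. no two distinct inputs collide at a Hamming distance in $[C\delta^2N,\,tN]$.*
2. *If $\delta\sqrt N\to0$, then $d_{\min}/N\to t_\alpha$ in probability.*

For $\log2<\alpha<1$, part 2 gives a compressing network that detects every change in fewer than $(t_\alpha-o(1))N$ bits of every input. At $\alpha=1$, $t_\alpha\approx0.010$.

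For fixed $\delta$, Theorem 4 shows that very close collisions exist at every $\alpha$. By part 1, a code of relative distance $C\delta^2$ placed before the network removes them, and leaves no collision between codewords closer than $tN$.

### B. Choice of Activation

The density $\log2$ cannot be lowered by changing the periodic profile.

**Theorem 6.** *Let $\varphi(h)=\psi(h/\delta)$, where $\psi:\mathbb R\to\{\pm1\}$ is a fixed measurable function of period $2$ and $\delta\sqrt N\to0$. If $\alpha<\log2$, then $d_{\min}=1$ w.h.p.*

### C. Comparison with Ajtai's Function

When $\delta\sqrt N\to0$, each entry of $A/\sqrt N$ is nearly uniform modulo the period. The network is then a continuous version of the most significant bit of Ajtai's function [12]. A random linear map over $\mathbb F_2$ has linear minimum distance at every $\alpha>0$. A uniformly random function has $d_{\min}=1$ at every $\alpha<1$. The square wave lies strictly between them, with its transition at $\log2$.

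## V. Conclusions

Close collisions are rarer than the first moment predicts, because they must share a small supply of differences. This corrects the conjectured existence threshold and lets a rapidly oscillating network compress while keeping its collisions far apart.

We have not found the exact threshold at fixed $\delta$ inside the condensed region, and we have not treated negative overlaps or non-Gaussian disorder. It would also be useful to know how condensation changes the overlap gap thresholds of [1].

---

# Supplemental Material

## Appendix A: Preliminaries

### 1. Gaussian fields

For a subspace $V\subseteq\mathbb R^N$ put $d(v,V)=\operatorname{dist}(v,V)/\sqrt N$. Given the projection of a row on $V$, the field of $v$ is Gaussian with variance $d(v,V)^2$.

Poisson summation gives the following *wrapping estimate*. Take a Gaussian in dimension one or two, with any mean and covariance at least $\lambda I$, where $\lambda\ge\delta^2$. Modulo $2\delta$, its density relative to the uniform law is, at every point,
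$$1+O\big(e^{-\pi^2\lambda/(2\delta^2)}\big).\tag{A1}$$
We write $o_\delta(1)$ for a quantity that tends to zero with $\delta$, uniformly in $N$.

We also use the standard bound $\mathbb Ee^{\lambda S^2/n}\le(1-2\lambda)^{-1/2}$, for a sum $S$ of $n$ independent signs and $0\le\lambda<1/2$.

### 2. From small probability to high probability

We combine second moments with concentration, as in [13], and add constraints one at a time, as in [14–16]. The following version applies to pairs.

Consider a finite set of configurations. Each has at most four *faces*, which are ternary vectors, that is, elements of $\{0,\pm1\}^N$. Row $\mu$ accepts or rejects a configuration according to the fields of its faces, by a rule that may depend on $\mu$. A probability measure on configurations is *$(\gamma,\sigma)$-spread* if each value of each face has mass at most $e^{-\gamma N}$ and each atom has mass at most $e^{-\sigma N}$.

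**Lemma A.** *For every $\gamma>0$ there is $\eta>0$, and then for all $\alpha,c_0,\varepsilon>0$ there is $\kappa>0$, with the following property. Suppose that:*

*(a) whenever all faces $f$ of a configuration satisfy $d(f,V)^2\ge\eta$, each row accepts it with probability at least $c_0$, given the row's projection on $V$;*

*(b) with probability at least $e^{-\kappa N}$, the configurations accepted by all rows carry a $(\gamma,\sigma)$-spread measure.*

*Then w.h.p. at least $e^{(\sigma-\varepsilon)N}$ configurations are accepted by all rows. The error probability is uniform over models satisfying (a) and (b).*

*Proof.* Let $\dim V\le\eta N$. The ball of radius $\sqrt N$ in $V$ has a $\sqrt{\eta N}$-net of size at most $(3/\sqrt\eta)^{\eta N}$. A ternary vector with $d(v,V)^2<\eta$ is within $2\sqrt{\eta N}$ of a net point. It therefore differs from the coordinatewise rounding of that point in at most $16\eta N$ places. For $\eta$ small enough, there are at most $e^{\gamma N/4}$ such vectors.

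*One row.* Let $\pi$ have face masses at most $e^{-\gamma N/2}$, and take an independent row. Sample $M=\lfloor\eta N/4\rfloor$ configurations independently from $\pi$. Each has probability at least $1/2$ of having all its faces at distance $d\ge\sqrt\eta$ from the span of the earlier faces. By (a), it is accepted with probability at least $c_0/2$, given the earlier samples and their fields.

Chernoff's bound shows that more than $c_0M/4$ samples are accepted, except with probability $e^{-c_0M/16}$. If the row accepts $\pi$-mass less than $c_0/8$, Markov's inequality makes this fail with conditional probability at least $1/2$. Hence
$$\Pr[\pi(\text{accepted})<c_0/8]\le2e^{-c_0M/16}.\tag{A2}$$

*Many rows.* Take $k=\lfloor\beta N\rfloor$, with $\beta>0$ so small that
$$(8/c_0)^k\le e^{N\min(\gamma/2,\,\varepsilon)},\qquad 2k\binom Pk e^{-c_0M/16}\to0 .$$
Fix a set $I$ of $k$ rows. If the configurations accepted outside $I$ carry a spread measure, choose one using only those rows. Condition it on acceptance by the rows of $I$, one at a time. By (A2), with failure probability at most $2ke^{-c_0M/16}$, all masses grow by at most $(8/c_0)^k$. The final measure then has atoms at most $e^{-(\sigma-\varepsilon)N}$. By a union bound, w.h.p. this succeeds for every $I$ for which a spread measure exists.

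Let $\mathcal E$ be the event in (b), and let $L$ be the least number of rows that must be changed to reach $\mathcal E$. Applying the bounded differences inequality to both tails of $L$ gives
$$\Pr[\mathcal E]\Pr[L>k]\le e^{-k^2/P}.$$
With $\kappa=\beta^2/(2\alpha)$, w.h.p. $L\le k$, so a suitable $I$ exists. ∎

## Appendix B: The Geometry of Two Pairs

The faces of a pair are $x,y,u,z$. For a face $f$ define a complementary face $\bar f$, equal to $y$ if $f=x$ and to $x$ otherwise. Primes denote the faces of a second pair.

Fix $(x,y)\in\Omega$ and put $V=\operatorname{span}(x,y)=\operatorname{span}(u,z)$. This plane contains nine ternary vectors.

**Lemma B.** *Let $0<\zeta\le\sqrt t/20$. Every $(x',y')\in\Omega$ is of at least one of the following types.*

- ***Free:*** *$d(ax'+by',V)\ge\zeta^2$ whenever $a^2+b^2=1$.*
- ***Tied along a face $f$:*** *$f'$ differs from a ternary vector of $V$ in at most $36\zeta^2N$ places, and $d(\bar f',V+\mathbb Rf')\ge\zeta^2$.*
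- ***Close:*** *$x'$ and $y'$ each differ in at most $40\zeta^2N$ places from the corresponding member of one of the eight pairs $(\pm x,\pm y)$, $(\pm y,\pm x)$.*

*Proof.* Suppose that a ternary vector equals $v+e$ outside a set $S$, with $v\in V$. Rounding the coefficients of $v$ in the basis $u,z$ gives a ternary vector of $V$. The two ternary vectors agree outside $S$ and at most $4\|e\|^2$ further places.

If the pair is not free, then $\|ax'+by'-v\|<\zeta^2\sqrt N$ for some unit vector $(a,b)$ and some $v\in V$.

*Case 1: $|a|,|b|,|a+b|,|a-b|$ all exceed $\zeta$.* The four numbers $\pm a\pm b$ are then more than $2\zeta$ apart. Outside $\zeta^2N$ places, $(x_i',y_i')$ is the unique sign pair whose value lies within $\zeta$ of $v_i$. Since $v_i$ is an odd function of $(x_i,y_i)$, so are $x'_i$ and $y'_i$ at these places. The only odd Boolean functions of two bits are $\pm x_i$ and $\pm y_i$. Thus $x'$ and $y'$ are each within $\zeta^2N$ places of one of $\pm x,\pm y$.

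*Case 2: one of the four numbers is at most $\zeta$.* Using $ax'+by'=(a+b)u'+(a-b)z'$ when needed, we find a face with $d(f',V)\le3\zeta$. So $f'$ equals a ternary $f_0\in V$ outside a set $S$ of size at most $36\zeta^2N$.

If the pair is not tied along $f$, then $\bar f'=v_1+cf'+e$ with $v_1\in V$ and $\|e\|^2<\zeta^4N$. Outside $S$ we may replace $f'$ by $f_0$. Hence $f'$ and $\bar f'$ both agree with vectors of $V$ outside $40\zeta^2N$ places, and so do $x'$ and $y'$. The supports of $u$ and $z$ are both larger than $40\zeta^2N$, so these last two vectors of $V$ are among $\pm x,\pm y$.

In either case, $x'$ and $y'$ cannot both be near $\pm x$, or both near $\pm y$. Their distance $tN$ would then be within $80\zeta^2N$ of $0$ or $N$. ∎

Put $s_x=s_y=\log2$ and $s_u=H(t)+(1-t)\log2$. By symmetry, each value of the face $f$ occurs in a fraction $e^{-Ns_f+o(N)}$ of $\Omega$. There is therefore a function $\chi(\zeta)$, tending to zero with $\zeta$, such that for large $N$
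$$\frac{\#\{\text{tied along }f\}}{|\Omega|}\le e^{N(\chi-s_f)},\qquad\frac{\#\{\text{close}\}}{|\Omega|}\le e^{N(\chi-s)}.\tag{B1}$$
Two pairs that share the value of a face are never free.

## Appendix C: The Strong Hashing Limit

We prove Theorem 2. Let $X,Y$ be the fields of $x,y$ in one row, divided by $\delta$ and read modulo $2$. Integrals over this torus use the uniform probability measure. Put $T(v)=1-\operatorname{dist}(v,2\mathbb Z)$.

If $(X,Y)$ is uniform, the labels agree with probability $T(X-Y)$ given $X-Y$. This quantity is uniform on $[0,1]$.

### 1. Upper bound

By (A1), $K(g)=(1+o_\delta(1))\,T(2g/\delta)$, and
$$\mathbb EK^\theta=\frac{1+o_\delta(1)}{1+\theta}.\tag{C1}$$
Proposition 1 and Markov's inequality give part 1 and the upper bound in part 2.

### 2. The tilted density

Consider the probability density
$$w(X,Y)=(1+\theta)\,T(X-Y)^{\theta-1}\,\mathbf 1\{\text{labels agree}\},$$
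which is square integrable. Let $w_x,w_y,w_u,w_z$ be the marginal densities of $X$, $Y$, $X+Y$, $X-Y$. Put $D=\int w\log w$ and $D_f=\int w_f\log w_f$.

Since $w_z=(1+\theta)T^\theta$,
$$D_z=\log(1+\theta)-\frac{\theta}{1+\theta},\qquad D=D_z+\frac1{1+\theta}\le1 .$$

Given $X$, the density confines $Y$ to half of the circle. The chain rule for relative entropy gives
$$D_x=D_y\le D-\log2\le(1-\log2)D .$$

Given $X+Y$, the labels agree when $\operatorname{dist}(X-Y,2\mathbb Z)\le1-T(X+Y)$. Integrating gives $w_u=\frac{1+\theta}{\theta}(1-T^\theta)$. By Jensen's inequality,
$$D_u\le\log\int w_u^2=\log\frac{2(1+\theta)}{1+2\theta}\le D-(1-\log2)\le D\log2 .$$
The middle inequality uses $\log(1+2\theta)\ge2\theta/(1+\theta)$.

For $t\le1/2$ we have $H(t)\ge2t\log2$, and so $s_u\ge3s/4$. Also $s_x\ge s/2$. Consequently
$$\alpha D<s\quad\Longrightarrow\quad\alpha D_f<s_f\quad\text{for }f=x,y,u.\tag{C2}$$

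The derivative in $\theta$ of the bracket in (3) is $(\alpha D_z-s_z)/\theta^2$, and $D_z$ is increasing. The minimizer $\theta_*$ is therefore $1$ if $\alpha\le\alpha_{\rm cond}$, and otherwise solves $\alpha D_z=s_z$. In both cases $\Phi_*=s-\alpha D(\theta_*)$.

Let $\alpha<\alpha_*$ and $\varepsilon<\Phi_*$. Choose $\theta$ slightly below $\theta_*$, so that $\alpha D_z<s_z$ and $s-\alpha D>\Phi_*-\varepsilon/4$. By (C2),
$$\Gamma:=\min\Big\{s-\alpha D,\ \min_f(s_f-\alpha D_f)\Big\}>0 .$$

Take $\eta,\kappa$ from Lemma A with $\gamma=\Gamma/10$, $c_0=1/30$ and accuracy $\varepsilon/4$. Fix $\zeta,\tau,\nu>0$ with
$$\chi(\zeta)\le\Gamma/8,\qquad\alpha\tau\le\min(\Gamma/8,\varepsilon/4),\qquad\nu=\min(\kappa/4,\Gamma/50,\varepsilon/5).$$
We choose $\delta_0$ last.

### 3. Second moment

Call a pair *typical* if the products over its rows satisfy
$$\prod_\mu w\le e^{P(D+\tau)},\qquad\prod_\mu w_f\le e^{P(D_f+\tau)}\quad\text{for all four }f.\tag{C3}$$
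Let $W=\mathbf 1\{\text{typical}\}\prod_\mu w$, and let $R$ be its average over $\Omega$.

Tilting by $\prod_\mu w$ makes the rows independent with density $(1+o_\delta(1))w$. The five logarithms in (C3) have bounded variance under this law, so the pair is typical w.h.p. For small $\delta$ and large $N$, it follows that $\mathbb ER\ge e^{-\nu N}$. Also $\mathbb ER\le(1+o_\delta(1))^P$.

Now fix a pair and condition on the projections of all rows on its plane $V$. This determines $W$. We bound the conditional mean of the weight $W'$ of a second pair.

- If it is free, (A1) gives the bound $(1+o_\delta(1))^P$.
- If it is tied along $f$, condition also on the fields of $f'$. The field of $\bar f'$ retains variance at least $\zeta^4$. Integrating over it replaces each factor $w$ by at most $(1+o_\delta(1))w_f$. The condition (C3) for $f'$ is already determined, so the bound is $(1+o_\delta(1))^Pe^{P(D_f+\tau)}$.
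- If it is close, use $W'\le e^{P(D+\tau)}$.

Let $R_2$ be the part of $R^2=|\Omega|^{-2}\sum WW'$ that comes from non-free pairs. By (B1), for small $\delta$ and large $N$,
$$\mathbb ER_2\le e^{-\Gamma N/2},\qquad\mathbb ER^2\le e^{\nu N}.$$
The Paley–Zygmund and Markov inequalities show that, with probability at least $e^{-4\nu N}$,
$$R\ge\tfrac12e^{-\nu N}\qquad\text{and}\qquad R_2\le e^{-\Gamma N/4}.$$

On this event, $\pi=W/(|\Omega|R)$ is a probability measure on collisions. The square of the mass of any face value is at most $R_2/R^2\le e^{-\Gamma N/5}$. By (C3), the atoms are at most $e^{-N(\Phi_*-3\varepsilon/4)}$. This verifies hypothesis (b) of Lemma A.

For hypothesis (a), let $S=\sin(\pi X)\sin(\pi Y)$. The labels agree when $S>0$. If all four faces are far from the conditioning subspace, each of $X$, $Y$, $X\pm Y$ is nearly uniform. Hence
$$\mathbb ES=\tfrac12\mathbb E[\cos\pi(X-Y)-\cos\pi(X+Y)]=o_\delta(1).$$
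Each sine exceeds $\sin(\pi/8)$ in absolute value with probability $3/4-o_\delta(1)$. So $\mathbb E|S|\ge\frac12\sin^2(\pi/8)-o_\delta(1)$, and
$$\Pr[S>0]\ge\mathbb ES_+\ge\tfrac14\sin^2(\pi/8)-o_\delta(1)\ge\tfrac1{30}.$$
Lemma A now gives $Z\ge e^{N(\Phi_*-\varepsilon)}$ w.h.p. This proves part 2.

### 4. Condensation

In part 3 we have $\theta=\theta_*<1$. Apply (1), (C1) and part 2 with an accuracy $\varepsilon'<(1-\theta)\varepsilon/4$. They give $\sum_zZ_z^\theta\le e^{2\varepsilon'N}Z^\theta$ w.h.p.

The differences with $Z_z\le e^{-\varepsilon N}Z$ therefore contribute at most
$$(e^{-\varepsilon N}Z)^{1-\theta}\sum_zZ_z^\theta\le e^{-(1-\theta)\varepsilon N/2}Z .$$
At most $e^{\varepsilon N}$ differences remain. ∎

## Appendix D: Exactness at Finite Period

We prove Theorem 3. Put $\bar K=\mathbb EK=\frac12+o_\delta(1)$, so that $\alpha^{\rm a}\to s/\log2$. For $t<t_*$ the claim follows from Theorem 2(1).

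Let $t>t_*$. Since $\alpha_+\le\alpha^{\rm a}$, it suffices to find collisions for $1/2\le\alpha<\alpha^{\rm a}$. Put $\sigma=s+\alpha\log\bar K>0$.

Take $\theta=1$ in Appendix C. Then $D_x=D_y=0$ and $D_u=D_z=\log2-\frac12$. Because $t>t_*$ and $s_u\ge s_z$, there is $\Gamma>0$ with $s_f-\alpha D_f\ge\Gamma$ for all faces, all $\alpha\le\alpha^{\rm a}$ and all small $\delta$. The constants $\zeta$, $\tau$ and $\delta_0$ below depend only on $t$.

Let $W$ equal $\bar K^{-P}$ on collisions that satisfy the four face conditions in (C3), and zero elsewhere. As before, $\mathbb ER\to1$, and tied pairs contribute at most $e^{-\Gamma N/2}$ to $\mathbb ER^2$. The other two types need finer estimates. Let $F$ be the probability that both pairs collide in one row, so that $\mathbb EWW'\le(F/\bar K^2)^P$.

### 1. Free pairs

Let $Q$ be the $2\times2$ matrix of normalized overlaps between $(x,y)$ and $(x',y')$. The covariance $\Sigma(Q)$ of the four fields is at least $\lambda I$, with $\lambda=\lambda(t,\zeta)>0$. The matrix $\Sigma(-Q)$ is similar to it. By convexity the same lower bound holds for $\Sigma(rQ)$ when $|r|\le1$.

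Fourier expansion gives
$$F(rQ)=\sum_{n\in\mathbb Z^4}c_n\exp\Big(-\frac{\pi^2}{2\delta^2}\,n^{\mathsf T}\Sigma(rQ)\,n\Big),\qquad|c_n|\le1 .$$
This is even in $r$, because negating both fields of a pair preserves agreement of its labels. It equals $\bar K^2$ at $r=0$, and its second derivative is $o_\delta(1)\|Q\|^2$. Thus $F/\bar K^2\le1+o_\delta(1)\|Q\|^2$.

For a uniform second pair, each entry of $Q$ is an average of $N$ independent signs. Hölder's inequality and the bound in Appendix A.1 show that free pairs contribute at most $2$ to $\mathbb ER^2$, once $\delta$ is small.

### 2. Close pairs

Write $x'=\tilde x+e_1$ and $y'=\tilde y+e_2$, where $(\tilde x,\tilde y)$ is the nearby signed permutation of $(x,y)$. Let $rN$, with $r\le40\zeta^2$, be the larger of the two support sizes. Let $E_1,E_2$ be the fields of $e_1,e_2$. One of them, say $E_1$, has variance $4r$.

Condition on the entries of the row in the two supports. These cover at most $tN/5$ places, so the fields of $\tilde x,\tilde y$ retain covariance at least $tI$. By (A1), their density on the torus is at least $1/2$.

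Under the uniform law, the two shifts preserve their respective labels independently, with probabilities $T(E_1/\delta)$ and $T(E_2/\delta)$. The product of the four labels therefore takes each sign with probability at least $\min(T,1-T)(E_1/\delta)$. Averaging over $E_1$, the probability that exactly one pair collides is at least a constant times $\min(1,\sqrt r/\delta)$. Both pairs collide with marginal probability $\bar K$. Hence, for an absolute constant $c>0$ and $\delta\le1$,
$$F\le\bar K(1-c\sqrt r).$$

There are at most $8e^{2NH(r)}$ close pairs with a given $r$. Choose $\zeta$ so small that $2H(r)\le c\sqrt r/2$ for $r\le40\zeta^2$. Since $\alpha\ge1/2$, close pairs contribute at most
$$\frac{8(N+1)}{|\Omega|\,\bar K^P}=e^{-\sigma N+o(N)}.$$

### 3. Conclusion

We have $\mathbb ER^2\le3$, and $\mathbb ER_2$ is exponentially small. As in Appendix C, with probability bounded away from zero the collisions carry a $(\gamma,\sigma/2)$-spread measure, for some $\gamma>0$.

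It remains to check hypothesis (a) for our fixed $\delta$ and an arbitrary $\eta>0$. The possible conditional means modulo the period, and the possible conditional covariances, lie in a compact set on which all four face variances are at least $\eta$. The function $\mathbb ES_+$ is continuous on this set.

It is positive when the covariance has full rank. In rank one, the Gaussian lies on a line along which none of $X$, $Y$, $X\pm Y$ is constant. On that line, $S$ is a sum of two sinusoids with distinct nonzero frequencies, so it takes positive values. Thus $\mathbb ES_+$ has a positive minimum $c_0$. Lemma A gives $Z>0$ w.h.p. ∎

## Appendix E: The Universal Correction

We prove Theorem 4. Constants may depend on $\varphi$. Error terms refer to $t\to0$, after $N\to\infty$.

Let $\Xi$ be the set of sign changes. Since its points are $\Delta$ apart, a Gaussian with any mean and standard deviation $\varsigma\le1$ satisfies
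$$\Pr[\operatorname{dist}(h,\Xi)\le a]\le Ca/\varsigma .\tag{E1}$$

Put $r(g)=1-K(g)$. For $|g|<\Delta/2$, the labels disagree exactly when $h$ is within $|g|$ of $\Xi$. Hence
$$r(g)=b|g|+O(|g|^3),\qquad b=2\sum_{\xi\in\Xi}\phi_{1-t}(\xi),$$
where $\phi_{1-t}$ is the density of $h$. The coefficient $b$ stays bounded away from $0$ and $\infty$. The moments $m_j=\mathbb E\,r(g)^j$ therefore satisfy
$$m_1\asymp\sqrt t,\qquad m_2/m_1^2=\pi/2+O(t),\qquad m_3=O(t^{3/2}).$$
In particular,
$$\alpha^{\rm a}=\frac{\log2+H(t)}{-\log(1-m_1)}=\frac{\log2}{m_1}-\frac{\log2}{2}+o(1).$$
We show that both $\alpha_\pm$ equal $\frac{\log2}{m_1}-\frac\pi4\log2+o(1)$.

### 1. Upper bound

The binomial series gives $(1-r)^\theta\le1-\theta r-\frac12\theta(1-\theta)r^2$. Proposition 1 with $\theta=t^{1/4}$ yields
$$\alpha_+\le\frac{\log2+s_z/\theta}{m_1+(1-\theta)m_2/2}=\frac{\log2}{m_1}-\frac\pi4\log2+o(1).$$

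### 2. Choosing a difference

Fix $\varepsilon>0$ and let $\alpha=\frac{\log2}{m_1}-\frac\pi4\log2-\varepsilon$. Fix a set $J$ of $n=tN$ columns. We choose $z$ supported on $J$, using only these columns.

We use the partial coloring theorem [17], in the form obtained by letting its tolerance tend to zero. Let $v_\mu\in\mathbb R^k$ and $z_0\in[-1,1]^k$, and let $c_\mu\ge0$ satisfy $\sum_\mu e^{-c_\mu^2/16}\le k/16$. Then some $z_1\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|v_\mu\cdot(z_1-z_0)|\le c_\mu\|v_\mu\|$ for all $\mu$.

Chi-square tails and a union bound show that w.h.p. every row, restricted to any $k$ columns of $J$, has squared norm at most $C(k\log(en/k)+\log N)$. Starting from zero, apply the theorem repeatedly to the $k$ coordinates that are still fractional, with $c_\mu=4\sqrt{\log(16P/k)}$. Each round at least halves $k$. The total error in any row is at most
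$$C\sqrt{n\log(16P/n)}+O(\log^2N).$$
For small $t$ we obtain $z\in\{\pm1\}^J$ with $|g_\mu|\le t^{2/5}$ in every row.

Put $\ell(g)=-\log K(g)\,\mathbf 1\{|g|\le t^{2/5}\}$. Then
$$0\le\ell\le Ct^{2/5},\qquad\mathbb E\ell\le m_1+m_2/2+O(t^{3/2}).$$
For a fixed sign vector, Hoeffding's inequality bounds the probability of $P^{-1}\sum_\mu\ell(g_\mu)>\mathbb E\ell+t^{11/10}$ by $e^{-ct^{9/10}N}$. A union bound covers all $2^{tN}$ sign vectors. So our $z$ satisfies, w.h.p.,
$$\frac1N\sum_\mu-\log K(g_\mu)\le\log2-\varepsilon m_1+O(t^{3/5}).\tag{E2}$$

Condition on the columns in $J$. For small $t$, (E2) gives $\mathbb EZ_z\ge e^{\sigma N}$ with $\sigma=\varepsilon m_1/2$.

### 3. Completing the collision

Take $u,u'\in\{\pm1\}^{N-n}$ with normalized overlap $\rho$. Let $F_\mu(\rho)$ be the probability that row $\mu$ accepts both, divided by $K(g_\mu)^2$.

Since $\varphi$ is odd or even, the accepted set of fields is symmetric. Its Hermite expansion shows that $F_\mu-1$ is a series in $\rho^2$ with nonnegative coefficients and no constant term.

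Let $\rho_0=1-2t^{2/3}$. At this overlap, one field given the other has standard deviation at least $t^{1/3}$. By (E1),
$$F_\mu(\rho_0)-1\le4\Pr[\text{both rejected}]\le C\,r(g_\mu)\,t^{2/5-1/3}.$$
By (E2), $\sum_\mu r(g_\mu)\le N\log2$. For $|\rho|\le\rho_0$ and small $t$, we conclude that
$$\prod_\mu F_\mu(\rho)\le\exp\big(Ct^{1/15}N\rho^2\big)\le e^{(N-n)\rho^2/4}.$$
These overlaps contribute at most $\sqrt2$ to $\mathbb EZ_z^2/(\mathbb EZ_z)^2$.

The remaining overlaps contribute at most $2e^{NH(t^{2/3})}/\mathbb EZ_z$. This tends to zero with $N$, because $H(t^{2/3})=o(\sqrt t)$. By Paley–Zygmund, $Z_z\ge e^{\sigma N}/2$ with probability at least $1/8$.

Apply Lemma A with the single face $u$. The uniform measure on the solutions is $(\sigma/2,\sigma/2)$-spread on the event just found, which gives (b). Each row rejects only intervals of length at most $\Delta/2$ centered on $\Xi$. A Gaussian with any mean and variance in $[\eta,1]$ avoids them with probability bounded below, which gives (a). Thus $Z_z>0$ w.h.p. ∎

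## Appendix F: Minimum Distance

### 1. Proof of Theorem 5

Let $t<t_\alpha$, and let $\theta$ attain the minimum in (2). Then
$$H(t)+t(1-\theta)\log2+\theta\log2<\alpha\log(1+\theta).$$
The left side decreases when $t$ is lowered with $\theta$ fixed.

At any relative distance in $[C\delta^2,t]$, both $g$ and $h$ have variance at least $C\delta^2$. By (A1), the relative error in (C1) is uniformly as small as we wish if $C$ is large. Proposition 1 then bounds the probability of a collision at each such distance by $e^{-cN}$. Summing over at most $N$ distances proves part 1.

If $\delta\sqrt N\to0$, then eventually $C\delta^2N<1$, so $d_{\min}>tN$ w.h.p. Theorem 2 supplies collisions at every fixed relative distance in $(t_\alpha,1/2]$. This proves part 2. ∎

### 2. Proof of Theorem 6

On the circle $\mathbb R/2\mathbb Z$ with its uniform probability measure, put
$$k(v)=\Pr_X[\psi(X)=\psi(X+v)],\qquad\Lambda=-\int\log k .$$
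We first show that $\Lambda\le1$.

Replacing $\psi$ by $-\psi$ if necessary, let $B=\{\psi=1\}$ have measure $m\le1/2$. With $c(v)=|B\cap(B+v)|$, we have $k=1-2m+2c$. The circle version of Pollard's inequality [18, 19], applied to $B$ and $-B$, states that
$$\int\min(c,\tau)\ge\tau(2m-\tau)\qquad(0\le\tau\le m).$$
Equality holds when $B$ is an arc.

For $\varepsilon>0$, the function $c\mapsto\log(\varepsilon+1-2m+2c)$ is increasing and concave on $[0,m]$. It is therefore a constant plus a positive mixture of the functions $\min(c,\tau)$. Letting $\varepsilon\to0$ shows that $\Lambda$ is at most its value for an arc. For an arc, $k\ge T$, so $\Lambda\le-\int\log T=1$.

Now let $z$ be the first coordinate vector. Since $\delta\sqrt N\to0$, the variables $2g_\mu/\delta$ have density $1+o(1)$ on the circle. Put $k_\mu=k(2g_\mu/\delta)$. The law of large numbers gives $\prod_\mu k_\mu\ge e^{-P(\Lambda+o(1))}$ w.h.p.

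Condition on the first column. By (A1), the field of each $u\in\{\pm1\}^{N-1}$ has wrapped density $1+O(e^{-N})$. Because $\alpha<\log2$,
$$\mathbb EZ_z=(1+o(1))\,2^{N-1}\prod_\mu k_\mu\ge e^{cN}.$$

Let $j$ be the Hamming distance from $u'$ to the nearer of $\pm u$. For $j\ge1$, the two fields have covariance at least $(2j/N)I$. Their joint wrapped density is therefore $1+O(e^{-\pi^2j/(N\delta^2)})$. The contributions to $\mathbb EZ_z^2/(\mathbb EZ_z)^2$ are:

- at most $1+o(1)$ from $j\ge\sqrt N$;
- at most $2^{-N}e^{o(N)}$ from $1\le j<\sqrt N$;
- at most $2/\mathbb EZ_z$ from $j=0$.

Chebyshev's inequality gives $Z_z>0$ w.h.p., which is a collision at distance one. ∎
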